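# Super-resolution with the sparse-group Beurling-Lasso

Claude

*Autonomous unpublished manuscript*

**Abstract**

The sparse-group Beurling-Lasso recovers a nonnegative vector-valued measure from many mixtures, or voxels, which share the same spikes. Its support stability is known under a nondegeneracy condition, which was expected to require a minimum separation. We show that the separation $\Delta$ can be arbitrarily small if the group weight is taken proportional to $\Delta^2$. When most voxels are pure and the others mix neighbouring spikes, the solution has exactly the right number $k$ of spikes up to a noise level of order $\Delta$ per voxel. This level is optimal, and compares with $\Delta^{2k-1}$ for scalar measures. The result holds for every smooth identifiable model in any dimension, with constants independent of the numbers of spikes, voxels and measurements. For general mixtures, we derive a limit certificate which is the same for all models and which characterizes this behaviour up to a boundary case. For two spikes and half-and-half mixtures, it gives a sharp transition when about $73.87\%$ of the voxels are mixed.

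## 1 Introduction

In multicompartment imaging, each of $v$ voxels records a nonnegative combination of the same $k$ responses. The data are

$$X=\sum_{s=1}^k\varphi(\theta_s^*)\,(C_s^*)^\top+W\in\mathbb R^{L\times v},\qquad C_s^*\in\mathbb R^v_+ ,$$

where $\varphi:\mathcal T\to\mathbb R^L$ is a known nonlinear model, $\mathcal T\subset\mathbb R^d$, and $W$ is noise. One wishes to find $k$, the parameters $\theta^*_s$ and the mixture maps $C^*_s$.

Poon and Golbabaee [1] introduced a convex program for this task. It extends the Beurling-Lasso [3] by combining an $\ell_1$ variation norm, with weight $1-\beta$, and a group variation norm, with weight $\beta$. They proved that it returns exactly $k$ spikes at small noise if a certain precertificate is nondegenerate. They left open when this condition holds, and expected that separated spikes would be needed. Experiments with a fixed $\beta$ do show a minimum separation [2]. This matters in practice, because the responses of different tissues are often almost collinear.

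In this work, we show that this resolution limit can be removed by tuning $\beta$. The $\ell_1$ term confines the contribution of each voxel to the certificate to a region of radius of order $\sqrt\beta$. The group term then forces the voxels in that region to share one spike. With $\beta$ of order $\Delta^2$, neither effect depends on the width or decay of the correlation kernel of $\varphi$. Theorem 1 turns this into a nonasymptotic guarantee. Theorem 2 determines how much mixing the mechanism tolerates, and shows that no other scaling of $\beta$ works in the presence of mixed voxels.

Throughout, $\mathcal T$ is compact and convex with nonempty interior, and $\varphi$ is $\mathcal C^2$. We assume that, for some $M\geqslant1$ and all $\theta,\theta'\in\mathcal T$,

$$\|\varphi(\theta)\|=1,\qquad \|\varphi(\theta)-\varphi(\theta')\|\geqslant\|\theta-\theta'\|,\qquad \|\mathbb J_\varphi(\theta)\|,\ \|\nabla^2\varphi(\theta)\|\leqslant M, \tag{1}$$

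where $\mathbb J_\varphi$ is the Jacobian. By compactness, every injective immersion into the unit sphere satisfies (1) after a rescaling of $\theta$. Thus (1) only asks that a *single* normalized response determine its parameter stably.

### 1.1 Examples

**Relaxometry.** The normalized exponentials $\varphi(\theta)\propto(e^{-t_\ell\theta})_{\ell=1}^L$ are covered for any $L\geqslant2$ distinct echo times.

**Magnetic resonance fingerprinting.** Bloch responses need not have a closed form, so kernel decay conditions are hard to verify. They are covered whenever the single-compartment model is identifiable with nonsingular Fisher information.

**Deconvolution.** Low-pass Fourier measurements are covered in every dimension, on any box shorter than the period.

## 2 The sparse-group Beurling-Lasso at small separation

Let $\Phi\mathbf m=\int\varphi\,\mathrm d\mathbf m$ and $\mathbf m^*=\sum_s(C^*_s)^\top\delta_{\theta^*_s}$. For $\beta\in[0,1]$, set $\lambda_1=1-\beta$ and $\lambda_2=\beta\sqrt v$. The problem of [1] is

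$$\min_{\mathbf m\in\mathcal M_+(\mathcal T;\mathbb R^v)}\ \frac12\|\Phi\mathbf m-X\|_F^2+\alpha\big(\lambda_1|\mathbf m|_1(\mathcal T)+\lambda_2|\mathbf m|_2(\mathcal T)\big), \tag{$\mathcal P_\alpha(X)$}$$

where $|\mathbf m|_p$ is the variation of $\mathbf m$ for the $\ell_p$ norm.

We write $I_s=\operatorname{Supp}(C_s^*)$. Voxel $i$ has data $x_i$, noise $w_i$, weights $c_i^*=(C^*_{s,i})_{s\in[k]}$ and support $S_i=\operatorname{Supp}(c^*_i)$. All these supports are assumed nonempty. A voxel is *pure* if $|S_i|=1$ and *mixed* otherwise, and $P_s\subseteq I_s$ denotes the pure voxels of spike $s$. Distances are measured by $\operatorname{dist}(\theta,\theta')=\|\varphi(\theta)-\varphi(\theta')\|$.

We recall the precertificate of [1]. Let $Q_V$ be the matrix $Q$ of least Frobenius norm such that $f=\Phi^*Q-\lambda_1$ satisfies, for all $s$,

$$f_i(\theta_s^*)=\lambda_2\frac{C^*_{s,i}}{\|C^*_s\|}\quad(i\in I_s),\qquad \sum_iC^*_{s,i}\nabla f_i(\theta^*_s)=0. \tag{2}$$

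Then $\eta_V=\|(\Phi^*Q_V-\lambda_1)_+\|^2/\lambda_2^2$. It is *nondegenerate* if $\eta_V<1$ away from the spikes and $\nabla^2\eta_V\prec0$ at each spike.

### 2.1 Main results

We first describe the mixtures covered by Theorem 1.

**Definition 1.** *Let $0<\Delta\leqslant1$, $\kappa\geqslant4$ and $\varphi_s=\varphi(\theta_s^*)$. The measure $\mathbf m^*$ is $(\Delta,\kappa)$-regular if $\operatorname{dist}(\theta^*_s,\theta^*_{s'})\geqslant\Delta$ for $s\ne s'$, and every voxel $i$ satisfies:*

*(i) $1/\kappa\leqslant\|c^*_i\|_1\leqslant1$;*

*(ii) $\|\sum_{s\in S_i}u_s\varphi_s\|\geqslant\Delta\|u\|_1/\kappa$ for all $u\in\mathbb R^{S_i}$;*

*(iii) there is $q_i\in\mathbb R^L$ with $\|q_i\|^2\leqslant1+\kappa^2\Delta^2$, such that $\langle q_i,\varphi_s\rangle=1$ for $s\in S_i$ and $\langle q_i,\varphi_s\rangle\leqslant1-\Delta^2/\kappa$ for $s\notin S_i$.*

*The voxel is called centred if $q_i$ can be chosen in the span of $\{\varphi_s\}_{s\in S_i}$.*

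Conditions (ii) and (iii) say that the spikes of a voxel form a well-shaped Delaunay simplex: they lie on the boundary of a small spherical cap which contains no other spike. Only the $k$ true responses are involved.

*Remark 1.* A pure voxel satisfies (ii) and (iii) and is centred, with $q_i=\varphi_s$. The same holds for any mixture of a spike $\theta^*_1$ with its nearest neighbour $\theta_2^*$, at distance $r\leqslant\min(1,\kappa\Delta)$. Indeed, their Gram matrix has least eigenvalue $r^2/2$, and $q=(\varphi_1+\varphi_2)/(2-r^2/2)$ satisfies

$$\|q\|^2=\frac4{4-r^2},\qquad 1-\langle q,\varphi_s\rangle=\frac{\|\varphi_s-\varphi_1\|^2+\|\varphi_s-\varphi_2\|^2-r^2}{4-r^2}\geqslant\frac{\Delta^2}4\quad(s\geqslant3).$$

**Theorem 1.** *There is $\rho\in(0,1/2]$, depending only on $d$, $M$ and $\kappa$, with the following property. Let $\mathbf m^*$ be $(\Delta,\kappa)$-regular, let $X=\Phi\mathbf m^*+W$ and $0<\alpha\leqslant\rho$, and set $e_i=\|w_i\|/(\alpha\Delta)$. Suppose that $n\geqslant1$ and $\nu>0$ satisfy*

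$$|P_s|\geqslant n,\qquad |I_s\setminus P_s|+\sum_{i\in I_s}\big(e_i^2+e_i^{d+5}\big)\leqslant\nu n\qquad\text{for all }s, \tag{3}$$

*and that*

$$\beta=b\,\Delta^2\sqrt{n/v}\qquad\text{with}\qquad\sqrt\nu/\rho\leqslant b\leqslant\rho. \tag{4}$$

*(a) The problem $(\mathcal P_\alpha(X))$ has a unique solution $\sum_{s=1}^kC_s^\top\delta_{\theta_s}$. It has exactly $k$ spikes and, with $c_i=(C_{s,i})_s$,*

$$\operatorname{dist}(\theta_s,\theta^*_s)\leqslant\rho^{-1}\sqrt\nu\,\alpha\Delta,\qquad\|c_i-c_i^*\|_1\leqslant\rho^{-1}\alpha(1+e_i)^2 .$$

*(b) If voxel $i$ is centred, $e_i\leqslant\rho$ and $\min_{s\in S_i}C^*_{s,i}\geqslant\alpha/\rho$, then $\operatorname{Supp}(c_i)=S_i$.*

*(c) If all voxels are centred and all spikes are interior to $\mathcal T$, then $\eta_V$ is nondegenerate.*

The constant does not depend on $\Delta$, $k$, $v$ or $L$. In particular, there may be of order $\Delta^{-d}$ spikes while $L$ stays fixed. For spikes with comparable numbers of voxels, the statement takes a simpler form.

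**Corollary 1.** *There is $K=K(d,M,\kappa)$ such that the following holds. Let $\mathbf m^*$ be $(\Delta,\kappa)$-regular, let $0<\varepsilon\leqslant\rho\Delta/K$, and suppose that for all $s$,*

$$n\leqslant|P_s|\leqslant\kappa n,\qquad|I_s\setminus P_s|\leqslant\frac{\rho^4n}2,\qquad\frac1{|I_s|}\sum_{i\in I_s}\|w_i\|^{d+5}\leqslant\varepsilon^{d+5}.$$

*For $\alpha=K\varepsilon/\Delta$ and $\beta=\rho\Delta^2\sqrt{n/v}$, the solution is unique and has exactly $k$ spikes. The position errors are $\mathcal O(\varepsilon)$, and the weight error is $\mathcal O(\varepsilon/\Delta)$ in each voxel with $\|w_i\|=\mathcal O(\varepsilon)$.*

*If $W$ has independent $\mathcal N(0,\sigma^2)$ entries, the moment condition holds with $\varepsilon=2\sigma\sqrt{L+d+5}$, with probability at least $1-k\exp(-Ln^{2/(d+5)}/2)$.*

*Remark 2 (Optimality).* Consider two spikes at distance $\Delta$, with noise of norm at most $\varepsilon$ in each voxel. Merging the spikes changes each column of the data by at most $\Delta$, so no method can determine $k$ when $\varepsilon\geqslant\Delta$. Moving a spike by $\varepsilon$, or transferring a weight $\varepsilon/\Delta$ within a voxel, changes each column by at most $\varepsilon$. The noise threshold and both error rates of Corollary 1 are therefore optimal in the worst case, up to constants.

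**The limit certificate.** We now drop the assumption that most voxels are pure. Fix maps $C_s^*$, distinct points $z^*_1,\dots,z^*_k\in\mathbb R^d$ with $k\geqslant2$, and an interior point $\theta_0$ of $\mathcal T$. We let the spikes collide as $t\to0$:

$$\mathbf m^*_t=\sum_s(C^*_s)^\top\delta_{\vartheta_t(z^*_s)},\qquad\vartheta_t(y)=\theta_0+t\big(\mathbb J_\varphi(\theta_0)^\top\mathbb J_\varphi(\theta_0)\big)^{-1/2}y .$$

We call $(C^*,z^*)$ *rigid* if the only $(\dot C,\dot z)$ with $\operatorname{Supp}(\dot C_s)\subseteq I_s$ and

$$\sum_s\dot C_{s,i}=0,\qquad\sum_s\big(\dot C_{s,i}z^*_s+C^*_{s,i}\dot z_s\big)=0\qquad(i\in[v]) \tag{5}$$

is zero. This holds, for instance, if every spike has a pure voxel and each set $\{z^*_s\}_{s\in S_i}$ is affinely independent. Rigidity is necessary for any method to have error $\mathcal O(\|W\|_F/t)$ near $(C^*,z^*)$, because a step of size $u$ along a solution of (5) changes the data by only $\mathcal O(ut^2+u^2t)$.

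**Definition 2.** *Let $(C^*,z^*)$ be rigid and $b\geqslant0$. Among the families of paraboloids $g_i(y)=\gamma_i+\langle a_i,y\rangle-\|y\|^2/2$, $i\in[v]$, such that for all $s$,*

$$g_i(z^*_s)=b\frac{C^*_{s,i}}{\|C^*_s\|}\quad(i\in I_s),\qquad\sum_iC^*_{s,i}\nabla g_i(z^*_s)=0, \tag{6}$$

*let $g^b$ minimize $\sum_i\max g_i$. The limit certificate is $H_b=\|(g^b)_+\|^2$. It is valid if $H_b\leqslant b^2$ on $\mathbb R^d$. It is nondegenerate if $b>0$ and*

*(i) $H_b(y)<b^2$ for $y\notin\{z^*_s\}_s$;*

*(ii) for every $s$, $g^b_i(z^*_s)<0$ for $i\notin I_s$, and $\nabla^2H_b(z^*_s)\prec0$.*

Lemma 3 shows that $g^b$ is the unique solution of a linear system. It does not depend on $\varphi$.

**Theorem 2.** *Let $(C^*,z^*)$ be rigid and $X=\Phi\mathbf m^*_t+W$.*

*(a) Suppose that $H_b$ is nondegenerate and $\beta=bt^2/\sqrt v$. There is $\rho'>0$ such that, whenever $0<t,\alpha\leqslant\rho'$ and $\|W\|_F\leqslant\rho'\alpha t$, the precertificate $\eta_V$ of $\mathbf m_t^*$ is nondegenerate and $(\mathcal P_\alpha(X))$ has a unique solution. It has the form*

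$$\sum_{s=1}^kC_s^\top\delta_{\vartheta_t(z_s)},\qquad\operatorname{Supp}(C_s)=I_s, \tag{7}$$

*with $\|C-C^*\|_F+\|z-z^*\|_F\leqslant\alpha/\rho'$.*

*(b) Conversely, take a sequence $t\to0$, with arbitrary $\alpha>0$ and $\beta\in[0,1]$ depending on $t$, and $\|W\|_F=o(\alpha t)$. Suppose that $(\mathcal P_\alpha(X))$ has solutions of the form (7) with $(C,z)\to(C^*,z^*)$. Then $\beta\sqrt v/t^2$ is bounded, and $H_b$ is valid at each of its limit points $b$. If some voxel is mixed, these limit points are positive.*

Hence, once there is a mixed voxel, every fixed $\beta\in[0,1]$ fails as $t\to0$, even without noise. This is consistent with the experiments in [2]. The criterion also shows that some restriction on mixing is unavoidable for $(\mathcal P_\alpha(X))$, although most voxels may be mixed.

**Corollary 2.** *Let $k=2$. Suppose that each spike has $n$ pure voxels of weight $1$, and that $2\mu n>0$ further voxels have weights $(1/2,1/2)$. Let $\mu_c\approx2.826$ be the positive root of*

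$$\mu\sqrt{4+2\mu}=\mu+2+\sqrt{\mu^2+2\mu+2}. \tag{8}$$

*If $\mu<\mu_c$, then $H_b$ is nondegenerate for an open interval of $b$. If $\mu>\mu_c$, then no $H_b$ is valid. The critical fraction of mixed voxels is thus $\mu_c/(1+\mu_c)\approx0.7387$, for every $\varphi$ and every $d$.*

### 2.2 Links to previous works

The closest work is [1], which builds on the precertificate of Duval and Peyré [4]. Support stability for the group norm is also studied in [13]. These results assume nondegeneracy. Here we prove it, and determine how the admissible noise depends on $\Delta$, $k$ and $v$. The multichannel guarantees of [10–12] require a separation of the order of the kernel width.

The idea of a limit certificate for colliding spikes is due to Denoyelle, Duval and Peyré [5]. For positive scalar measures on the line, they obtain support stability at noise level $\Delta^{2k-1}$. Their certificate depends on the kernel, and its nondegeneracy is known for particular families [9]. The multivariate case is studied in [6], with stability proved for two spikes. The exponent $2k-1$ is optimal for a single channel [7, 8], so the improvement to exponent $1$ comes from sparsity within the mixture maps. Multichannel subspace methods [14] do not use this sparsity. Their guarantees depend on the $k$-th singular value of $[\varphi_1,\dots,\varphi_k]$, which is of order $\Delta^{k-1}$ for a cluster on the line and vanishes for $k>L$.

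Pure pixel assumptions are standard in nonnegative matrix factorization [15]. Recovery of one-sparse voxels from coherent normalized dictionaries is studied in [16], and group penalties are used to select exemplars in [17]. Delaunay simplices appear in locality-regularized coding with a known finite dictionary [18]. For a centred voxel, Definition 1(iii) is the condition of Fuchs [19]. Our proof uses a primal-dual witness [20] and the standard quadratic variational form of the Euclidean norm [21].

## 3 Proof of Theorem 1

### 3.1 Notations

The columns of $Q\in\mathbb R^{L\times v}$ are denoted $Q_i$, so that $[\Phi^*Q(\theta)]_i=\langle Q_i,\varphi(\theta)\rangle$. In this section, $K$ denotes constants which depend only on $d,M,\kappa$ and may change from line to line. We repeatedly use the identity

$$\|p-\psi\|^2+2\big(\langle p,\psi\rangle-1\big)=\|p\|^2-1\qquad(\|\psi\|=1). \tag{9}$$

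**Outline of this section.** Section 3.2 recalls the optimality conditions. Section 3.3 treats one voxel with the spike positions frozen. Section 3.4 constructs a $k$-spike candidate and certifies it.

### 3.2 Duality

The following is essentially Proposition 1 and Lemma 1 of [1].

**Lemma 1.** *Let $\mathbf m=\sum_sC_s^\top\delta_{\theta_s}$, with distinct $\theta_s$ and nonzero $C_s\geqslant0$. Set $Q=(X-\Phi\mathbf m)/\alpha$ and $f=\Phi^*Q-\lambda_1$. Then $\mathbf m$ solves $(\mathcal P_\alpha(X))$ if and only if*

$$\|f(\theta)_+\|\leqslant\lambda_2\ \text{ on }\mathcal T,\qquad f_i(\theta_s)=\lambda_2C_{s,i}/\|C_s\|\ \text{ whenever }C_{s,i}>0.$$

*It is the only solution if, in addition, $\lambda_2>0$, the inequality is strict away from the $\theta_s$, and the matrices $\varphi(\theta_s)C_s^\top$ are linearly independent.*

*Proof.* By convexity and homogeneity, optimality means that $\langle f,\mathbf m'\rangle\leqslant\lambda_2|\mathbf m'|_2(\mathcal T)$ for all $\mathbf m'\geqslant0$, with equality at $\mathbf m$. The Cauchy–Schwarz inequality turns this into the stated conditions.

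All solutions have the same image under $\Phi$, and hence the same $f$. Under the additional conditions, the equality case forces every solution to be $\sum_su_sC_s^\top\delta_{\theta_s}$ for some scalars $u_s$. Linear independence gives $u_s=1$. ∎

Under (4) we have $\lambda_1\geqslant1/2$. Replacing $(\alpha,\lambda_1,\lambda_2)$ by $(\alpha\lambda_1,1,\lambda_2/\lambda_1)$ leaves the problem and $\eta_V$ unchanged, and changes $\alpha,e_i,\nu,b$ by bounded factors. For the proof of Theorem 1, we may therefore assume that

$$\lambda_1=1,\qquad\lambda_2=b\Delta^2\sqrt n .$$

### 3.3 Stability within one voxel

We fix a voxel and drop its index, writing $x,w,e,c^*,S,q$.

**Lemma 2.** *There are $\tau\in(0,1/100]$ and $K$, depending only on $\kappa$, with the following property. Let $\alpha\leqslant\tau$ and $0<h_s\leqslant\tau\Delta^2$, and let $\psi_s$ be unit vectors with $\|\psi_s-\varphi_s\|\leqslant\tau\alpha\Delta$. Let $c$ be the minimizer over $\mathbb R^k_+$ of*

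$$\frac1{2\alpha}\Big\|x-\sum_sc_s\psi_s\Big\|^2+\sum_s\Big(c_s+\frac{h_s}2c_s^2\Big),$$

*and set $p=(x-\sum_sc_s\psi_s)/\alpha$.*

*(a) For $s\in S$,*

$$\|c-c^*\|_1\leqslant K\alpha(1+e)^2,\quad\|p-\varphi_s\|\leqslant K\Delta(1+e),\quad\|p\|^2-1\leqslant K\Delta^2(1+e)^2 .$$

*(b) If the voxel is centred, $e\leqslant\tau$ and $\min_Sc_s^*>4K\alpha$, then $\operatorname{Supp}(c)=S$. Moreover, $\langle p,\psi_s\rangle\leqslant1-\Delta^2/(4\kappa)$ for $s\notin S$.*

*Proof.* The constants in this proof do not depend on $\tau$, which is chosen small at the end. Fix $s_0\in S$ and define

$$\ell_s=1-\langle q,\varphi_s\rangle,\qquad\ell'_s=1-\langle q,\psi_s\rangle,\qquad\zeta=p-q.$$

By (9) and Definition 1(iii), $\|q-\varphi_s\|\leqslant\kappa\Delta$ on $S$. Off $S$, we have $\ell_s\geqslant\Delta^2/\kappa$, and hence $\|q-\varphi_s\|\leqslant K\ell_s/\Delta$. Since $2(\ell'_s-\ell_s)=\|q-\psi_s\|^2-\|q-\varphi_s\|^2$, for small $\tau$,

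$$|\ell'_s|\leqslant K\tau\Delta^2\quad(s\in S),\qquad\ell_s'\geqslant\frac{\ell_s}2,\quad\|\psi_s-\psi_{s_0}\|\leqslant\frac{K\ell_s}\Delta\quad(s\notin S). \tag{10}$$

Definition 1(ii) also holds for the $\psi_s$, with $2\kappa$ in place of $\kappa$. The optimality conditions for $c$ read

$$g_s:=\langle p,\psi_s\rangle-1=\langle\zeta,\psi_s\rangle-\ell_s'\leqslant h_sc_s,\qquad\text{with equality if }c_s>0. \tag{11}$$

(a) We compare $c$ with the shrunk weights $c'=(1-\alpha/\|c^*\|_1)c^*\geqslant0$. Set $u=(c-c')/\alpha$ and $y=\sum_su_s\psi_s$. Then

$$\zeta+y=\frac w\alpha+\sum_s\frac{c'_s}\alpha(\varphi_s-\psi_s)+\sum_s\frac{c^*_s}{\|c^*\|_1}(\varphi_s-q),$$

so $\|\zeta+y\|\leqslant E:=\Delta(e+1+\kappa)$.

By (11), $u_sg_s\geqslant h_sc_su_s\geqslant h_sc'_su_s$. Here, when $c_s=0$, we use that both $u_s$ and $g_s$ are nonpositive. Off $S$ we have $u_s\geqslant0$, and we put $\Lambda=\sum_{s\notin S}u_s\ell_s$. Summing over $s$, and using (10) and $\langle\zeta,y\rangle\leqslant E\|\zeta\|-\|\zeta\|^2$, we obtain

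$$\|\zeta\|^2+\Lambda/2\leqslant E\|\zeta\|+K\tau\Delta^2\|u\|_1. \tag{12}$$

Next, $\sum_{s\notin S}u_s\leqslant\kappa\Lambda/\Delta^2$. By (10), replacing every $\psi_s$ with $s\notin S$ by $\psi_{s_0}$ changes $y$ by at most $K\Lambda/\Delta$. Applying Definition 1(ii) to the resulting combination gives

$$\Delta^2\|u\|_1\leqslant K(\Delta\|y\|+\Lambda)\leqslant K\big(E^2+E\|\zeta\|+\Lambda\big). \tag{13}$$

For small $\tau$, (12) and (13) give $\|\zeta\|^2+\Lambda/4\leqslant2E\|\zeta\|+E^2$. Hence $\|\zeta\|\leqslant3E$ and $\Lambda\leqslant8E^2$, and (13) gives $\|u\|_1\leqslant K(1+e)^2$. This proves the first two bounds. The third follows from (9) with $\psi=\psi_{s_0}$, since $g_{s_0}\leqslant\Delta^2c_{s_0}$.

(b) First minimize over vectors supported in $S$, and let $c,p,\zeta$ refer to this restricted problem. Part (a) applies to it, and gives $0<c_s\leqslant2$ on $S$. By (10) and (11), $|\langle\zeta,\psi_s\rangle|\leqslant K\tau\Delta^2$ on $S$.

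Let $\Pi$ be the orthogonal projection onto the span of $\{\psi_s\}_{s\in S}$. The coefficients of $\Pi\zeta$ have $\ell_1$ norm at most $2\kappa\|\Pi\zeta\|/\Delta$. Expanding $\|\Pi\zeta\|^2=\langle\zeta,\Pi\zeta\rangle$ therefore gives $\|\Pi\zeta\|\leqslant K\tau\Delta$.

Write $q=\sum_{s\in S}\bar q_s\varphi_s$. Definition 1(ii), applied to $q-\varphi_{s_0}$, gives $\|\bar q\|_1\leqslant1+\kappa^2$. Thus

$$\|\zeta-\Pi\zeta\|\leqslant\Big\|\frac w\alpha+\sum_{s\in S}\Big(\frac{c^*_s}\alpha-\bar q_s\Big)(\varphi_s-\psi_s)\Big\|\leqslant K\tau\Delta .$$

For $s\notin S$ and small $\tau$, (10) now yields

$$g_s=\langle\zeta,\psi_s-\psi_{s_0}\rangle+\langle\zeta,\psi_{s_0}\rangle-\ell'_s\leqslant(K\tau-\tfrac12)\ell_s\leqslant-\ell_s/4 .$$

So the restricted minimizer satisfies (11) for every $s$, and is the unrestricted minimizer. ∎

### 3.4 A quantitative result on support stability

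*Proof of Theorem 1.* Fix $\tau$ from Lemma 2. By choosing $\rho$ small, we may assume that $\alpha$, $b$, $\nu$ and $\nu/b^2$ are smaller than any given constant.

**A candidate solution.** Minimize

$$\frac1{2\alpha}\Big\|X-\sum_s\varphi(\theta_s)C_s^\top\Big\|_F^2+\sum_s\Big(\|C_s\|_1+\frac{h_s}2\|C_s\|^2+\frac{\lambda_2^2}{2h_s}\Big) \tag{14}$$

over $C_s\geqslant0$, $0<h_s\leqslant\tau\Delta^2$ and $\theta_s\in\mathcal T$ with $\operatorname{dist}(\theta_s,\theta^*_s)\leqslant\tau\alpha\Delta$. The sublevel sets are compact, so a minimizer exists. Let $\mathbf m,Q,f$ be the corresponding objects of Lemma 1, and let $\psi_s=\varphi(\theta_s)$. Lemma 2 applies to every voxel with $p=Q_i$, and (11) gives

$$f_i(\theta_s)_+=h_sC_{s,i}. \tag{15}$$

Let $G_s=\{i\in P_s:e_i\leqslant\tau\}$, and let $B$ be the set of voxels in no $G_s$. By (3),

$$\sum_{i\in I_s\cap B}(1+e_i)^{d+5}\leqslant K\nu n,\qquad n_s:=|G_s|\geqslant n/2 .$$

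For $i\in G_s$, Lemma 2 gives $\operatorname{Supp}(c_i)=\{s\}$ and $1/(2\kappa)\leqslant C_{s,i}\leqslant2$.

**The voxels of $B$ act locally.** By (9) and Lemma 2(a), if $f_i(\theta)>0$ then

$$f_i(\theta)\leqslant K\Delta^2(1+e_i)^2,\qquad\|Q_i-\varphi(\theta)\|\leqslant K\Delta(1+e_i). \tag{16}$$

Let $B(\theta)$ be the set of $i\in B$ such that $f_i$ is positive somewhere within distance $\Delta$ of $\theta$. The bounds (16) hold for all $i\in B(\theta)$, with a larger $K$. For such $i$, Lemma 2(a) gives $\operatorname{dist}(\theta,\theta_s^*)\leqslant K\Delta(1+e_i)$ for $s\in S_i$. Therefore

$$\sum_{i\in B(\theta)}(1+e_i)^4\leqslant K\sum_s\Big(1+\frac{\operatorname{dist}(\theta,\theta^*_s)}\Delta\Big)^{-d-1}\sum_{i\in I_s\cap B}(1+e_i)^{d+5}\leqslant K\nu n. \tag{17}$$

The last step holds because, by (1) and a volume comparison, at most $(1+2MR)^d$ spikes lie within distance $R\Delta$ of $\theta$. This is where the dependence on $k$ disappears.

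**The added constraints are inactive.** We have $\lambda_2/\|C_s\|\leqslant3\kappa b\Delta^2<\tau\Delta^2$. Minimality in $h_s$ gives $h_s=\lambda_2/\|C_s\|$. By (15), the interpolation condition of Lemma 1 holds.

Fix $s$. Since $\|\varphi\|=1$, the point $\theta_s$ maximizes $\langle Z,\varphi(\cdot)\rangle$ over its constraint set, where

$$Z=\sum_iC_{s,i}\,(\alpha Q_i+C_{s,i}\psi_s).$$

Only voxels in $N_s:=G_s\cup B(\theta_s)$ contribute to this sum. For $i\in G_s$, the bracket equals $x_i=C^*_{s,i}\varphi_s+w_i$. For $i\in B(\theta_s)$, it equals $(\alpha+C_{s,i})\psi_s+\alpha(Q_i-\psi_s)$, and $C_{s,i}\leqslant K(1+e_i)^2$.

Let $D=\|\psi_s-\varphi_s\|$, so that $\langle\psi_s,\psi_s-\varphi_s\rangle=-\langle\varphi_s,\psi_s-\varphi_s\rangle=D^2/2$. By (3), (16) and (17),

$$0\leqslant\langle Z,\psi_s-\varphi_s\rangle\leqslant-\frac{n_sD^2}{4\kappa^2}+2\alpha\Delta\sqrt{n_s\nu n}\,D+K\nu n\,(D^2+\alpha\Delta D).$$

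For small $\nu$, this gives

$$D\leqslant K\alpha\Delta\sqrt{\nu n/n_s}<\tau\alpha\Delta. \tag{18}$$

Thus $\theta_s$ is a local maximizer of $\langle Z,\varphi(\cdot)\rangle$ on the convex set $\mathcal T$, and

$$\langle Z,\mathbb J_\varphi(\theta_s)(\theta-\theta_s)\rangle\leqslant0\qquad(\theta\in\mathcal T). \tag{19}$$

**Verifying the candidate solution.** Keep $s$ fixed, and let $y_i$ be the component of $Q_i$ orthogonal to $\psi_s$. For $i\in G_s$, we have $\|y_i\|\leqslant\Delta e_i+D/\alpha\leqslant2\tau\Delta$. For $i\in B(\theta_s)$, we have $\|y_i\|\leqslant\|Q_i-\psi_s\|$. By (3) and (16)–(18),

$$\sum_{i\in N_s}\|y_i\|^2\leqslant K\nu n\Delta^2=K\frac\nu{b^2}\frac{\lambda_2^2}{\Delta^2}. \tag{20}$$

Given $\theta\in\mathcal T$, put

$$r=\operatorname{dist}(\theta,\theta_s),\qquad\xi_i=\langle y_i,\varphi(\theta)-\psi_s\rangle,\qquad\sigma_i=h_sC_{s,i}.$$

Then $|\xi_i|\leqslant r\|y_i\|$ and $\sum_i\sigma_i^2=\lambda_2^2$. Decomposing $Q_i$ along $\psi_s$ gives

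$$f_i(\theta)=f_i(\theta_s)\big(1-\tfrac{r^2}2\big)+\xi_i-\tfrac{r^2}2\leqslant\sigma_i+\xi_i-\tfrac{r^2}2, \tag{21}$$

where the inequality holds if $r\leqslant1$ or $i\in G_s$.

*i) Far from the spikes.* For $i\in G_s$, we have $\sigma_i\leqslant2\tau\Delta^2$. If $r\geqslant\Delta/4$, then (21) gives $f_i(\theta)\leqslant(40\tau-\frac12)r^2<0$. So if $\theta$ is at distance at least $\Delta/4$ from every $\theta_s$, only voxels of $B(\theta)$ contribute. By (16) and (17),

$$\|f(\theta)_+\|^2\leqslant K\nu n\Delta^4=K\nu b^{-2}\lambda_2^2\leqslant\lambda_2^2/2. \tag{22}$$

*ii) Near a spike.* Let $r<\Delta/4$. The other spikes are then at distance at least $\Delta/4$ from $\theta$, so only voxels of $N_s$ contribute. Put $\omega=r^2/(2\Delta^2)\leqslant1/2$. For $i\in G_s$, we have $r^2/2\geqslant\omega\sigma_i$, so by (21),

$$f_i(\theta)_+^2\leqslant\big((1-\omega)\sigma_i+\xi_i\big)^2\leqslant(1-\omega)\sigma_i^2+2\sigma_i\xi_i+2\xi_i^2 .$$

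For $i\in B(\theta_s)$, we have $f_i(\theta)_+^2\leqslant(\sigma_i+\xi_i)^2$. As in (22), $\sum_{i\in B}\sigma_i^2\leqslant\lambda_2^2/2$, so $\sum_{i\in G_s}\sigma_i^2\geqslant\lambda_2^2/2$. With $Y=\sum_i\sigma_iy_i$, summing gives

$$\|f(\theta)_+\|^2\leqslant\big(1-\tfrac\omega2\big)\lambda_2^2+2\langle Y,\varphi(\theta)-\psi_s\rangle+2r^2\sum_{i\in N_s}\|y_i\|^2 .$$

The vector $Y$ is $h_s/\alpha$ times the component of $Z$ orthogonal to $\psi_s$, and $\mathbb J_\varphi(\theta_s)^\top\psi_s=0$. Hence (19) also holds with $Y$ in place of $Z$. Taylor's theorem and (1) then bound the middle term by $M\|Y\|r^2$. By Cauchy–Schwarz and (20), $\|Y\|\leqslant K\sqrt\nu\,\lambda_2^2/(b\Delta)$. Since $\Delta\leqslant1$,

$$\|f(\theta)_+\|^2\leqslant\lambda_2^2\Big(1-\frac{r^2}{\Delta^2}\Big(\frac14-K\frac{\sqrt\nu}b-K\frac\nu{b^2}\Big)\Big)\leqslant\lambda_2^2\Big(1-\frac{r^2}{8\Delta^2}\Big). \tag{23}$$

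By (22), (23) and Lemma 1, $\mathbf m$ is a solution. The columns indexed by the sets $G_s$ show that the matrices $\psi_sC_s^\top$ are linearly independent, so it is the only solution. Parts (a) and (b) now follow from (18) and Lemma 2.

**The precertificate.** For (c), take $W=0$ and let $\alpha\to0$. By (a) and (b), the supports are eventually exact and $(C^*-C,\theta^*-\theta)/\alpha$ is bounded. Along a subsequence, $Q$ therefore converges to a matrix with columns

$$\sum_s\big(\dot C_{s,i}\varphi(\theta^*_s)+C^*_{s,i}\mathbb J_\varphi(\theta^*_s)\dot\theta_s\big),\qquad\operatorname{Supp}(\dot C_s)\subseteq I_s. \tag{24}$$

By (15) and (19), this limit satisfies (2). Matrices of the form (24) are exactly the linear combinations of the constraints in (2), so the limit is $Q_V$. By Lemma 2(b), in the limit $f_i(\theta_s^*)<0$ for $i\notin I_s$, so $\eta_V$ is $\mathcal C^2$ near each spike. Finally, (22) and (23) pass to the limit and give nondegeneracy. ∎

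*Proof of Corollary 1.* By Jensen's inequality, $\sum_{i\in I_s}(e_i^2+e_i^{d+5})\leqslant2(\kappa+1)n/K^2$. For large $K$, Theorem 1 applies with $\nu=\rho^4$ and $b=\rho$.

For Gaussian noise, let $m=d+5$. The function $(|I_s|^{-1}\sum_{i\in I_s}\|w_i\|^m)^{1/m}$ is $n^{-1/m}$-Lipschitz in $W$ and has mean at most $\sigma\sqrt{L+m}$. Gaussian concentration and a union bound over $s$ give the claim. ∎

## 4 Proof of Theorem 2

In this section, $\lambda_1=1-\beta$ and $b=\lambda_2/t^2$. Constants may depend on $\varphi$ and $(C^*,z^*)$.

### 4.1 The optimality conditions as a linear system

Let $\varphi_0=\varphi(\theta_0)$ and $\phi_t=\varphi\circ\vartheta_t$. Decompose

$$\phi_t(y)=\big(1-t^2\omega_t(y)\big)\varphi_0+t\chi_t(y),\qquad\chi_t(y)\perp\varphi_0,$$

so that $\omega_t=\|\phi_t-\varphi_0\|^2/(2t^2)$. As $t\to0$, the map $(\phi_t-\varphi_0)/t$ converges in $\mathcal C^2$ on compact sets to a linear isometry $U:\mathbb R^d\to\varphi_0^\perp$. In the same sense, $\chi_t(y)\to Uy$ and $\omega_t(y)\to\|y\|^2/2$.

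Write the columns of $Q$ as $Q_i=(\lambda_1+t^2\gamma_i)\varphi_0+tp_i$ with $p_i\perp\varphi_0$, and set

$$g_i(y)=\frac{\langle Q_i,\phi_t(y)\rangle-\lambda_1}{t^2}=\gamma_i\big(1-t^2\omega_t(y)\big)+\langle p_i,\chi_t(y)\rangle-\lambda_1\omega_t(y). \tag{25}$$

The inequality in Lemma 1 becomes $\|g(y)_+\|\leqslant b$.

Below, $C_s$ and $\dot C_s$ are always supported in $I_s$. Given $(C,z)$ near $(C^*,z^*)$, let $\bar J_s$ be the average of the Jacobian of $\phi_t$ over the segment $[z_s,z_s^*]$. Consider the square linear system in $(\dot C,\dot z,\gamma,p)$ given by

$$Q_i=\frac{w_i}\alpha+\sum_s\big(\dot C_{s,i}\phi_t(z^*_s)+C_{s,i}\bar J_s\dot z_s\big), \tag{26}$$

$$g_i(z_s)=b\frac{C_{s,i}}{\|C_s\|}\quad(i\in I_s),\qquad\sum_iC_{s,i}\nabla g_i(z_s)=0. \tag{27}$$

When $(\dot C,\dot z)=(C^*-C,z^*-z)/\alpha$, equation (26) says exactly that $Q=(X-\Phi\mathbf m)/\alpha$ for the measure $\mathbf m$ in (7).

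**Lemma 3.** *The family $g^b$ is well defined, and $g^b=g^0+b\ell$ with $\ell:\mathbb R^d\to\mathbb R^v$ affine. There is a closed ball $\mathcal U$ around $(C^*,z^*)$ such that, for $(C,z)\in\mathcal U$ and small $t$, the system (26)–(27) has a unique solution. This solution is continuous in $(C,z)$ and has norm $\mathcal O(1+b+\|W\|_F/(\alpha t))$. On every compact set,*

$$\|g-\lambda_1g^0-b\ell\|_{\mathcal C^2}\leqslant(1+b)\,o(1)+\mathcal O\big(\|W\|_F/(\alpha t)\big) \tag{28}$$

*as $(t,C,z)\to(0,C^*,z^*)$, uniformly in $\alpha$, $\beta$ and $W$.*

*Proof.* Split (26) into its component along $\varphi_0$ and $t^{-1}$ times its orthogonal component. The matrix of the resulting system depends only on $(t,C,z)$, and converges as $(t,C,z)\to(0,C^*,z^*)$. The right-hand side is linear in $(\lambda_1,b,W/(\alpha t))$, with convergent coefficients. For $W=0$, the limit system is $p_i=Ua_i$ together with

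$$\begin{aligned}&\sum_s\dot C_{s,i}=\lambda_1,&&a_i=\sum_s\big(\dot C_{s,i}z_s^*+C^*_{s,i}\dot z_s\big),\\&\gamma_i+\langle a_i,z^*_s\rangle-\frac{\lambda_1}2\|z^*_s\|^2=b\frac{C^*_{s,i}}{\|C^*_s\|}\quad(i\in I_s),\qquad&&\sum_iC^*_{s,i}(a_i-\lambda_1z^*_s)=0.\end{aligned} \tag{29}$$

In the homogeneous case $\lambda_1=b=0$,

$$\sum_i\|a_i\|^2=\sum_{i,s}\dot C_{s,i}\langle a_i,z^*_s\rangle+\sum_s\Big\langle\dot z_s,\sum_iC^*_{s,i}a_i\Big\rangle=-\sum_i\gamma_i\sum_s\dot C_{s,i}=0 .$$

Hence $a=0$ and $\gamma=0$, and rigidity gives $(\dot C,\dot z)=0$. So the limit matrix is invertible.

Since $\max g_i=\gamma_i+\|a_i\|^2/2$ in Definition 2, the system (29) with $\lambda_1=1$ is the Lagrange system of that convex problem. Thus $g^b$ exists, is unique and depends affinely on $b$. The remaining claims follow from (25) and the continuity of matrix inversion. ∎

### 4.2 Support stability and its converse

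*Proof of Theorem 2.* (a) By Lemma 3, the solution of (26)–(27) is bounded on $\mathcal U$. For small $\alpha$, the continuous map

$$(C,z)\mapsto(C^*,z^*)-\alpha(\dot C,\dot z)$$

sends $\mathcal U$ into itself. Brouwer's theorem gives a fixed point, at distance $\mathcal O(\alpha)$ from $(C^*,z^*)$. The corresponding measure (7) satisfies $Q=(X-\Phi\mathbf m)/\alpha$ and the interpolation condition of Lemma 1.

It remains to show that $\|g(y)_+\|<b$ away from the $z_s$. If $g_i(y)>0$, then

$$\|Q_i-\lambda_1\phi_t(y)\|^2\leqslant\|Q_i\|^2-\lambda_1^2=\mathcal O(t^2).$$

Hence $\|\phi_t(y)-\varphi_0\|=\mathcal O(t)$, and by (1), $y$ lies in a fixed compact set. On this set, (28) makes $g$ arbitrarily $\mathcal C^2$-close to $g^b$ when $\rho'$ is small.

Choose a small closed ball around each $z^*_s$ on which $g^b_i>0$ for $i\in I_s$, $g^b_i<0$ for $i\notin I_s$, and $\nabla^2H_b\prec0$. These properties persist for $g$, as does the strict bound outside the balls. By (27), $z_s$ is a critical point of $\|g_+\|^2$ with value $b^2$. By strict concavity, it is the only maximizer in its ball. So $\mathbf m$ is a solution.

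For uniqueness, split the map $u\mapsto\sum_su_s\phi_t(z_s)C_s^\top$ into components as in Lemma 3. It converges to the map in (5), restricted to $\dot C_s=u_sC^*_s$ and $\dot z=0$. This limit is injective, so the map is injective for small $\rho'$, and Lemma 1 applies.

Finally, take $(C,z)=(C^*,z^*)$ and $W=0$ in (26)–(27). These equations become (24) and (2), so $Q=Q_V$. The same verification shows that $\eta_V$ is nondegenerate.

(b) By Lemma 1, $\|g_+\|\leqslant b$ and the first condition of (27) holds. The function $\langle C_s,g(\cdot)\rangle$ is at most $b\|C_s\|$, with equality at $z_s$, which gives the second condition. So (26)–(27) hold with $(\dot C,\dot z)=(C^*-C,z^*-z)/\alpha$, and (28) applies.

Suppose that $b\to\infty$ along a subsequence. Then $g/b\to\ell$, so $\|\ell_+\|\leqslant1$ on $\mathbb R^d$. Each $\ell_i$ is affine and bounded above, hence constant. By (6), $\ell_i=C^*_{s,i}/\|C^*_s\|>0$ for $i\in I_s$. Thus $\ell$ has positive entries and norm at most $1$, while its restriction to each $I_s$ has norm $1$. It follows that $C^*_s=\|C^*_s\|\ell$ for all $s$. Any $\dot z\ne0$ with $\sum_s\|C^*_s\|\dot z_s=0$ then contradicts rigidity.

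So $b$ is bounded and $\lambda_1\to1$. By (28), $H_b$ is valid at each limit point $b$. If voxel $i$ is mixed, then $g^0_i$ is strictly concave and vanishes at two points. It is positive between them, so $H_0$ is not valid. ∎

### 4.3 The threshold for two spikes

*Proof of Corollary 2.* Definition 2 is invariant under translations, and under dilations after rescaling $b$. We may thus take $z^*_\pm=\pm\mathbf e$ with $\|\mathbf e\|=1$. The configuration is rigid. Put $h=b/\|C^*_\pm\|$, so that $b^2=nh^2(1+\mu/2)$. The system (29) with $\lambda_1=1$ is solved by $\dot C=C^*$ and $\dot z_\pm=\pm\mu\mathbf e$. The paraboloids of the pure and mixed voxels are

$$g_\pm(y)=h+\frac{\mu^2}2-\frac12\|y\mp(1+\mu)\mathbf e\|^2,\qquad g_\circ(y)=\frac{h+1-\|y\|^2}2,$$

and $H_b/n=(g_+)_+^2+(g_-)_+^2+2\mu(g_\circ)_+^2$.

Validity imposes two conditions. First, $n(\max g_+)^2\leqslant b^2$, which reads

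$$h\geqslant h_0:=\mu\big(1+\sqrt{1+\mu/2}\big).$$

Second, $H_b(0)\leqslant b^2$. This reads $2(h-\mu-\frac12)_+^2+\mu(h+\frac12)\leqslant h^2$, or equivalently

$$h_1:=\frac{\mu+\sqrt{\mu^2+2\mu}}2\leqslant h\leqslant h_2:=\frac{3\mu+2+\sqrt{\mu^2+2\mu+2}}2 .$$

We always have $h_1<h_2$. The inequality $h_0<h_2$ holds exactly when the left side of (8) is smaller than the right side. After division by $\mu$, the left side is increasing and the right side is decreasing. So the root $\mu_c$ is unique, and no $H_b$ is valid for $\mu>\mu_c$.

Now let $\mu<\mu_c$ and $\max(h_0,h_1)<h<h_2$. Since $h_2<2\mu+2$, we have $g_\mp(\pm\mathbf e)=h-2\mu-2<0$. The Hessian of $H_b$ at $\pm\mathbf e$ has negative eigenvalues orthogonally to $\mathbf e$. Along $\mathbf e$, its eigenvalue is $2n(\mu^2+2\mu-h(1+\mu))$, which is negative because $h>h_0>2\mu$.

Every global maximizer $y^*$ of $H_b$ lies on the line $\mathbb R\mathbf e$, since all the paraboloids decrease away from it. Let $A\subseteq\{+,-,\circ\}$ index those which are positive at $y^*$. Let $P_A$ be the corresponding weighted sum of squares, without positive parts. Then $P_A\leqslant H_b$ near $y^*$, with equality at $y^*$, so $y^*$ is a local maximizer of $P_A$. On the line, $P_A$ is a quartic with positive leading coefficient, so it has at most one local maximizer. There are three cases.

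- If $A$ is symmetric under $+\leftrightarrow-$, then $P_A$ is even and $y^*=0$. Here $H_b<b^2$, because $h_1<h<h_2$.
- If $A=\{+\}$ or $A=\{-\}$, then $H_b(y^*)<b^2$, because $h>h_0$.
- If $A=\{+,\circ\}$ or $A=\{-,\circ\}$, then $\mathbf e$ or $-\mathbf e$ respectively is a local maximizer of $P_A$, so it equals $y^*$.

Since $H_b(\pm\mathbf e)=b^2$, only the last case can occur. Hence $H_b$ is nondegenerate. ∎

*Remark 3.* As $\mu\to0$, the admissible interval for $h$ has endpoints asymptotic to $\sqrt{\mu/2}$ and $1+1/\sqrt2$. In the noiseless case we have $\nu=2\mu$, and the parameter $b$ of (4) is asymptotic to $h/4$. So both ends of the range (4) have the correct order.

## 5 Conclusion

We have shown that sparsity within the mixture maps lets the sparse-group Beurling-Lasso resolve arbitrarily close spikes at the optimal worst-case noise level, for any smooth identifiable model. The group weight must scale as the squared separation, and the tolerable amount of mixing is decided by a certificate which does not depend on the model.

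Theorem 2 leaves open the boundary case where this certificate is valid but degenerate. It also does not cover non-rigid configurations, for which no method attains the same error rate. Choosing $\beta$ from the data, without a lower bound on the separation, is a natural next question.
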